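# Optimal Regret of DNN Ensemble Selection Against an Accuracy Oracle, for Large Batches Under a Margin Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge server that runs a committee of deep neural networks (DNNs) is rewarded when the fused output is correct. The AES algorithm of Bai et al. is compared, in this reward, with an oracle that ranks committees by their members' individual accuracies. We study how small this regret can be when only the individual accuracies are $\alpha$-Hölder in a $D$-dimensional context. Without a further assumption, every algorithm has linear regret, even for majority voting with four DNNs. We therefore impose a margin condition with exponent $\gamma>0$ on the oracle's scores. For arbitrary contexts fixed in advance and at most $K$ tasks per slot, we give an exponential-time algorithm with regret $O(KT^\rho\log T)$, where**

$$\rho=\frac{(D+\alpha\gamma)(D+2\alpha)}{(D+2\alpha\gamma)(D+2\alpha)+\alpha^2\gamma^2}.$$

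**For a sufficiently large margin constant and sufficiently large $K\le\ln^2T$, we prove a lower bound $T^{\rho-16/\sqrt K}/\mathrm{poly}(K)$. Thus $\rho$ is the best exponent valid for all batch sizes, and the bounds match up to logarithms at $K=\lfloor\ln^2T\rfloor$. If contexts are instead i.i.d. from a known distribution, the batch size and constraints are fixed, and $\alpha\gamma\le D$, the corresponding exponent is $D/(D+\alpha\gamma)$.**

***Index Terms*—Ensemble selection, contextual bandit, minimax regret, margin condition**

## I. Introduction

An edge server can run only a few DNNs at once, so it must decide which ones to apply to each batch of inference tasks. Bai, Chen, Abdel-Mottaleb and Xu [1] treat this decision as an online learning problem. Their algorithm, AES, estimates each DNN's accuracy as a function of the task's context and selects a committee from the estimates. For a constant diversity term, they state the regret bound $O(T^{(D+2\alpha)/(D+3\alpha)}\log T)$.

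This paper asks how far that exponent can be lowered. Three features separate the question from the usual nonparametric bandit problem.

1) The benchmark and the reward are different quantities. The oracle maximizes a score built from individual accuracies, while regret counts correct fused predictions. A learner may imitate the oracle, or it may look directly for committees that do as well.

2) The reward need not be smooth. The accuracy of a vote depends on how its members' errors overlap, and the Hölder condition of [1] does not restrict the overlap.

3) One committee serves a whole batch. The oracle's decision can therefore combine hidden information from many distant contexts.

Our contributions are the following.

- We show that the Hölder condition alone permits no sublinear regret bound (Proposition 1). Hence Theorem 1 of [1], as printed, needs a further hypothesis. We have not seen the supplement containing its proof, which may use one.
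- Under a margin condition, we attain the exponent $\rho$ for arbitrary contexts fixed in advance (Theorem 1). The algorithm uses individual accuracies to settle clear cases and fused rewards to settle close ones.
- Our main result is that no smaller exponent holds for all batch sizes, provided the margin constant is large enough (Theorem 2). The hard instances use majority voting among at most three of four binary classifiers.
- We determine the corresponding exponent for i.i.d. contexts with a known distribution, a fixed batch size and fixed constraints, when $\alpha\gamma\le D$ (Theorem 3).

TABLE I: Regret exponents. The last two rows use $\gamma=1$.

| Setting | Exponent | $\alpha=D=1$ | $\alpha=0.3,\ D=2$ |
|---|---|---|---|
| Stated for AES [1] | $\frac{D+2\alpha}{D+3\alpha}$ | $3/4$ | 0.897 |
| Arbitrary contexts (Theorems 1, 2) | $\frac{(D+\alpha)(D+2\alpha)}{(D+2\alpha)^2+\alpha^2}$ | $3/5$ | 0.873 |
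| Known i.i.d. law (Theorem 3) | $\frac{D}{D+\alpha}$ | $1/2$ | 0.870 |

Section II discusses earlier work, and Section III sets up the model. Section IV gives the algorithm, Section V gives the lower bounds, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Work

### A. Learning to Select Ensembles

AES builds on the contextual combinatorial bandits of [2]. Tekin et al. [3] also combine locally learned accuracies with exponential weights, which they use to aggregate predictions. Neoh et al. [4] study ensemble selection from binary and pairwise feedback.

Simchowitz et al. [5] and Han et al. [6] hide a good subset behind high-order dependence among arms. Their lower bounds grow with the number of subsets. Here the number of DNNs is four, and the difficulty appears in the exponent of $T$.

### B. Nonparametric Contextual Bandits

For Hölder mean rewards, the classical exponent is $(D+\alpha)/(D+2\alpha)$, and a margin condition improves it [7], [8]. Recent optimal bounds for contextual semi-bandits assume a class containing the true mean rewards [9]. Neither assumption is available for the fused reward.

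EXP4 [10] needs no reward model. Pasteris et al. [11] obtain regret $\tilde O(T^{D/(D+1)})$ against policies with a finite-volume decision boundary, for one i.i.d. context per round. Chaining can improve on a single discretization under richer feedback [12], [13]. To our knowledge, the exponent $\rho$ has not appeared before.

Several of our tools are borrowed. The margin condition is of the type introduced in [14]. Marinov and Zimmert [15] use costly revealing actions to obstruct model selection. The correlation between majority and parity is a familiar source of hardness in agnostic learning [16]. We also use the distance argument for random sparse parity checks [17], the moment method for upper tails of [18], and multiscale dyadic partitions in the spirit of [19].

## III. System Models

### A. Tasks, Committees and Feedback

There are $M$ DNNs. Slot $t\le T$ brings $K^t\le K$ tasks with contexts $\omega^t_i\in\Omega=[0,1]^D$. It also brings a nonempty family $\mathcal A^t$ of feasible nonempty committees, which represents the capacity and deadline constraints. Contexts and families are arbitrary but fixed in advance.

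Given the contexts, tasks are independent. The joint law of a task's label and the $M$ outputs depends only on its context. Let $\mu_m(\omega)$ be the probability that DNN $m$ is correct. Let $u_{\mathcal S}(\omega)$ be the probability that the fused output of committee $\mathcal S$ is correct.

The learner sees the contexts and $\mathcal A^t$ and selects $\mathcal S^t\in\mathcal A^t$. It then sees the labels, the fused outputs and the outputs of every selected DNN.

**Definition 1** (Hölder Condition)**.** For some $L>0$ and $\alpha\in(0,1]$, all $m,\omega,\omega'$ satisfy $|\mu_m(\omega)-\mu_m(\omega')|\le L\|\omega-\omega'\|^\alpha$.

### B. Oracle Solution and Regret

As in Theorem 1 of [1], the diversity term is a constant $\kappa\Phi^{\rm c}\ge0$. The score of a committee is

$$\Psi^t(\mathcal S)=\frac1{K^t}\sum_{i=1}^{K^t}\sum_{m\in\mathcal S}\mu_m(\omega_i^t)+\kappa\Phi^{\rm c}\,\mathbf 1\{|\mathcal S|\ge2\}.\tag{1}$$

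The oracle selects a feasible committee $\mathcal S^{*,t}$ of largest score. The regret is that of [1]:

$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^{K^t}\big(u_{\mathcal S^{*,t}}(\omega^t_i)-u_{\mathcal S^t}(\omega_i^t)\big).$$

Let $\Delta^t$ be the difference between the two largest feasible scores, with $\Delta^t=\infty$ if only one committee is feasible.

**Definition 2** (Margin Condition)**.** For some $C_0,\gamma>0$ and all $y>0$, we have $|\{t\le T:\Delta^t\le y\}|\le C_0y^\gamma T$.

Implied constants may depend on $M,D,L,\alpha,\gamma,C_0$. They do not depend on $K$, $T$ or the instance.

## IV. Screened Ensemble Selection

### A. Online Learning with Two Partitions

Screened Ensemble Selection (SES) has two accuracy scales $b\le a\le1$ and a learning rate $p$. The *coarse* partition cuts $\Omega$ into $\lceil a^{-1/\alpha}\rceil^D$ equal cubes. The *fine* partition cuts it into $\lceil b^{-1/\alpha}\rceil^D$ equal cubes. Put

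$$V=\lceil a^{-2}\ln T\rceil,\qquad \Lambda=M(1+LD^{\alpha/2}).$$

Following AES, we estimate each DNN's accuracy on each coarse cube by averaging recorded outcomes. We use the first $V$ records. Substituting the estimates in (1) gives estimated scores.

A *table* assigns a multiple of $b$ in $[0,1]$ to every pair of a DNN and a fine cube. It recommends the feasible committee that maximizes (1) with the table in place of $\mu$, breaking ties in a fixed order. Let $\mathcal E$ be the set of tables. SES runs EXP4 over $\mathcal E$, but only in slots that the coarse estimates leave undecided.

**Algorithm 1** Screened Ensemble Selection

Give every table weight 1. In each slot, apply the first case that fits.

1. *Exploration.* Some member of a feasible committee has fewer than $V$ records in the coarse cube of a current task. Select such a committee and record its members' outcomes.
2. *Exploitation.* One estimated score exceeds all others by more than $2\Lambda a$. Select that committee.
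3. *Arbitration.* Draw a table in proportion to its weight and select its recommendation $\mathcal S^t$. Let $\pi^t$ be the probability that $\mathcal S^t$ had of being selected. Let $\ell^t$ be the number of fused errors divided by $K$. Multiply the weight of every table that recommended $\mathcal S^t$ by $\exp(-p\ell^t/\pi^t)$.

### B. Parameter Design and Performance Analysis

Write $q=D/\alpha$ and $Q=(q+2\gamma)(q+2)+\gamma^2$, so that $\rho=(q+\gamma)(q+2)/Q$. Set

$$a=T^{-(q+\gamma)/Q},\qquad b=T^{-(q+\gamma+2)/Q},\qquad p=(b/a)^\gamma=T^{-2\gamma/Q}.\tag{2}$$

Direct substitution gives

$$T^\rho=a^{-q-2}=Tb^\gamma=pTa^\gamma=b^{-q}/p.\tag{3}$$

The four expressions on the right are the orders of the exploration cost, the discretization error, and the two terms in the regret of EXP4.

**Theorem 1** (Upper Bound)**.** Under Definitions 1 and 2, and for any fusion rule, SES with parameters (2) has regret $O(KT^\rho\log T)$.

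*Proof.* See Appendix A. □

Each half of SES alone has a weaker guarantee. If arbitration is replaced by the best estimated committee, the same proof with $a$ retuned gives the exponent $(q+2)/(q+2+\gamma)$. At $\gamma=1$ this is the exponent stated for AES. If every slot is arbitrated, retuning $b$ and $p$ gives $(q+\gamma)/(q+2\gamma)$. Both exceed $\rho$.

*Complexity analysis:* SES stores $\exp(O(b^{-q}\log T))$ weights. It establishes a statistical limit, and we do not propose it for deployment.

## V. Limits on Further Improvement

### A. Two Types of Tasks

Our lower bounds use four DNNs and uniform binary labels that are independent of which DNNs are correct. Every committee of one to three DNNs is feasible. Fusion is by majority, with ties broken by a fair coin. We call this the *four-DNN system*.

Put $c=\min\{L/16,0.01\}$. For $|g|\le c$, $\chi\in\{-1,0,1\}$ and $0\le\beta\le0.05$, define two task laws.

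- $\mathsf{Neu}(g)$, a *neutral* task. DNNs 1 and 2 are both correct with probability $0.6$, and are otherwise both wrong. DNNs 3 and 4 are independent of them and of each other, with accuracies $0.5$ and $0.5+g$.
- $\mathsf{Dec}(g,\chi,\beta)$, a *decisive* task. A row of Table II is drawn. Given the row, DNNs 3 and 4 are independent.

TABLE II: The law of a decisive task.

| Correct among DNNs 1, 2 | Probability | Accuracy of DNN 3 | Accuracy of DNN 4 |
|---|---|---|---|
| Only 1 | 0.4 | $0.5+\beta$ | $0.5+0.1\chi$ |
| Only 2 | 0.4 | $0.5+\beta$ | $0.5+0.1\chi$ |
| Both | 0.2 | $0.5-4\beta$ | $0.5-0.4\chi+5g$ |

Both laws have individual accuracies $(0.6,0.6,0.5,0.5+g)$. If $\bar g$ is the average of $g$ over a slot, the oracle selects $\{1,2,4\}$ when $\bar g>0$ and $\{1,2,3\}$ when $\bar g<0$. Moreover, $\Delta^t=|\bar g|$.

On a neutral task, both of these committees have accuracy $0.6$. On a decisive task,

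$$u_{\{1,2,3\}}=0.6+0.8\beta,\qquad u_{\{1,2,4\}}=0.6+0.08\chi.\tag{4}$$

Every other committee has accuracy at most $0.6$ under both laws. Indeed, a pair has the mean accuracy of its members. The other two triples have accuracy $0.55+g/2$ on neutral tasks and $0.55-0.32\beta\chi+(0.5+4\beta)g$ on decisive tasks.

We will specify $g$ only on the contexts that we use. A Hölder function with values in $[-c,c]$ extends to $\Omega$ with the same constant and range, by McShane's extension followed by truncation. Unused contexts receive the law $\mathsf{Neu}(g(\omega))$.

### B. Necessity of a Further Assumption

**Proposition 1.** For any $L>0$, $\alpha\in(0,1]$ and any algorithm, which may depend on $T$, there is one instance of the four-DNN system with $K=1$ that satisfies Definition 1 and has $\limsup_{T\to\infty}R(T)/T\ge0.04$.

*Proof.* Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Give slot $t$ the context $(2^{-t},0,\dots,0)$ and the law $\mathsf{Dec}(c\sigma_t2^{-\alpha t},\sigma_t,0)$. These values of $g$ are Hölder with constant $4c\le L$.

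By (4), the oracle's accuracy averaged over $\sigma_t$ is $0.64$. The learner's choice is independent of $\sigma_t$, so its averaged accuracy is at most $0.6$. Hence $\mathbb E_\sigma R(T)/T\ge0.04$ for all $T$. Since $R(T)/T\le1$, the reverse Fatou lemma supplies the required sign sequence. □

### C. Optimality of the Exponent

**Theorem 2** (Lower Bound)**.** Fix $D\ge1$, $\alpha\in(0,1]$, $L,\gamma>0$ and $C_0\ge c^{-\gamma}$. There are constants $c_1>0$, $K_0$ and $T_0$ with the following property. For $T\ge T_0$, $K_0\le K\le\ln^2T$ and any algorithm, some instance of the four-DNN system with $K$ tasks per slot satisfies Definitions 1 and 2 and has

$$R(T)\ge c_1K^{-8-2\gamma}\,T^{\rho-16/\sqrt K}.$$

This holds even if the algorithm is shown all contexts in advance.

*Proof.* See Appendix B. □

The construction hides two things that protect each other. Coarse contexts, called *gates*, single out a fraction $p$ of the close slots as *live*. Fine contexts, called *keys*, carry hidden signs. In a live slot, the oracle follows the majority of the slot's signs, while the reward follows their parity. Majority and parity are correlated, so the oracle profits.

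Until the learner has tried nearly $b^{-q}$ live slots, their parities are independent, and the fused outcomes do not distinguish live slots from the others. Blind search for that many live slots takes about $b^{-q}/p$ trials. Learning the gates from individual accuracies takes about $a^{-q-2}$ trials. By (3), both cost about $T^\rho$. Large batches prevent the learner from saving much by concentrating on a few gates or keys.

### D. Comparison with Independent Contexts

The construction coordinates the contexts within a batch. Independent contexts allow the strictly smaller exponent $D/(D+\alpha\gamma)$.

**Theorem 3** (Independent Contexts)**.** Suppose that every slot has $K$ tasks and the same feasible family, and that all contexts are i.i.d. from a known distribution $P$. Assume Definition 1, $\Pr(\Delta^t\le y)\le C_0y^\gamma$ for all $y>0$, and $0<\alpha\gamma\le D$. Then some algorithm has regret $O(KT^{D/(D+\alpha\gamma)}\log^2T)$. If $C_0\ge c^{-\gamma}$, every algorithm has worst-case regret $\Omega(T^{D/(D+\alpha\gamma)})$ over such $P$ and instances, already in the four-DNN system with $K=1$.

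*Proof.* See Appendix C. □

## VI. Conclusions

Smooth individual accuracies do not suffice for competing with the accuracy oracle in fused reward. Under a margin condition with a sufficiently large constant, the best exponent valid for all batch sizes and all context sequences is $\rho$. Our lower bound is asymptotic and needs large batches. It leaves open the exact exponent for each fixed $K$, including the average batch size of 10 used in [1]. We also do not know whether $\rho$ is attainable in polynomial time.

## Appendix A: Proof of Theorem 1

*1) Screening.* Each exploration slot adds a record to a pair of a DNN and a coarse cube that had fewer than $V$. There are therefore at most $MV\lceil a^{-1/\alpha}\rceil^D=O(a^{-q-2}\log T)$ such slots.

For one pair, the recorded outcomes minus their conditional means are martingale differences. By the Azuma–Hoeffding inequality, the average of the first $V$ exceeds $a$ in absolute value with probability at most $2T^{-2}$. There are $O(T)$ pairs, so no such deviation occurs, except with probability $O(1/T)$.

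Accuracies vary by at most $LD^{\alpha/2}a$ within a coarse cube. Outside the exceptional event, every estimated score used in cases 2 and 3 is thus within $\Lambda a$ of the true score. Exploitation then agrees with the oracle, and arbitration occurs only when $\Delta^t\le4\Lambda a$. By Definition 2, the expected number of arbitration slots is $O(Ta^\gamma+1)$.

*2) A good table.* Round down the accuracies at the centers of the fine cubes to obtain a table $\nu^*$. Its scores are within $\Lambda b$ of the true scores. It disagrees with the oracle only when $\Delta^t\le2\Lambda b$, which happens in $O(Tb^\gamma)$ slots.

*3) Arbitration.* We use the standard exponential-weights inequality [20]. For nonnegative vectors $y_t$ indexed by $\mathcal E$ and probability vectors $w_t\propto\exp(-p\sum_{t'<t}y_{t'})$,

$$\sum_t\big(\langle w_t,y_t\rangle-y_t(\nu^*)\big)\le\frac{\ln|\mathcal E|}{p}+\frac p2\sum_t\langle w_t,y_t^2\rangle .$$

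In an arbitration slot, take $y_t(\nu)=\mathbf 1\{\nu\text{ recommends }\mathcal S^t\}\,\ell^t/\pi^t$. In other slots, take $y_t=0$.

Whether a slot is arbitrated is determined by the past. Given the past, in an arbitration slot, $y_t(\nu)$ is unbiased for the expected loss of table $\nu$, and $\mathbb E\langle w_t,y_t^2\rangle\le2^M$. Also $\ln|\mathcal E|=O(b^{-q}\log T)$. Adding all contributions gives

$$R(T)/K=O\big(a^{-q-2}\log T+Tb^\gamma+p^{-1}b^{-q}\log T+pTa^\gamma+1\big).$$

By (3), this is $O(T^\rho\log T)$. □

## Appendix B: Proof of Theorem 2

### A. Parameters

Take $a,b,p$ from (2). Let $r$ be the largest odd integer with $2r^2+1\le K$, and put $k=r^2$. For large $K_0$ we have $r\ge\max\{3,\sqrt K/2\}$. Define

$$s=\frac{T^{-4/r}}{(10k)^3},\qquad \tau=\frac{s^2}{24k(4kK)^\gamma},\qquad N_1=\lceil a^{-q}\rceil,\qquad N_2=\lceil b^{-q}\rceil,$$

$$n=\lfloor\tau Ta^\gamma\rfloor,\qquad B=\lfloor s^2T^\rho\rfloor,\qquad x=\lceil sN_1\rceil,\qquad z=\lceil9sN_2\rceil.$$

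By (3), $p\ge1/T$ and $n,N_1,N_2\le T$. The quantities $N_1$, $1/p$ and $T^\rho$ are at least fixed positive powers of $T$. In contrast, choosing $K_0$ and then $T_0$ large makes $k$, $1/s$, $1/\tau$ and $p^{-1/k}$ smaller than any prescribed positive power of $T$.

We may therefore assume that $s^2N_1$, $N_1p^{1/k}/k^2$ and $np$ exceed a fixed positive power of $T$, and that

$$2k\le N_1\le N_2,\qquad x\le2sN_1,\qquad z\le10sN_2,$$

$$np\ge\frac{\tau T^\rho}2,\qquad 6np\le\frac B{2k},\qquad z+1\le\frac{0.06\,np}{k}.\tag{5}$$

The last inequality uses $z=O(pT^\rho)$.

### B. The Random Instance

Take four cubes of side $1/8$ in $\Omega$, at mutual distance at least $1/8$.

- The first contains $N_1$ *gates*, at mutual distance at least $a^{1/\alpha}/8$. Each gate $v$ has an independent height $U_v\in[0,a]$ with $\Pr(U_v\le y)=(y/a)^{\gamma/k}$. It is *open* if $U_v\le b$, which has probability $p^{1/k}$. Set $g(v)=0$ for an open gate and $g(v)=-cU_v$ otherwise.
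- The second contains $N_2$ *keys*, at mutual distance at least $b^{1/\alpha}/8$. Each key has an independent uniform sign $\sigma_v$. Set $g(v)=cb\sigma_v/(2k)$.
- The third contains distinct points $d_0,d_1,\dots,d_n$, with $g=0$.
- The fourth contains one *idle* point, with $g=-c$.

Regular grids provide the required spacings. Since $2c\le L/8$, the function $g$ is Hölder with constant $L$, both within and between the cubes.

For each $t\le n$, independently draw a uniform $k$-set $e_t$ of gates and a uniform $k$-set $f_t$ of keys. Slot $t$ has one task at each point of $e_t\cup f_t$, one at $d_t$, and its remaining tasks at $d_0$. In slots $t>n$, all tasks are at the idle point.

A slot $t\le n$ is *live* if all its gates are open. This has probability $p$. Define

$$\chi_t=\mathbf 1\{t\text{ is live}\}\prod_{v\in f_t}\sigma_v .$$

For $1\le t\le n$, the point $d_t$ has law $\mathsf{Dec}(0,\chi_t,0.05/k)$. Every other context $\omega$ has law $\mathsf{Neu}(g(\omega))$. Definition 1 holds for every outcome of these draws. Write $W_t=\max_{v\in e_t}U_v$.

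**Lemma 1.** With probability at least $1-3T^{-2}$, the following three properties hold.

(P1) For every set $X$ of at most $x$ gates, fewer than $x$ slots have $|e_t\cap X|\ge r$.

(P2) For any at most $z$ distinct slots, the incidence vectors of the sets $f_t$ are linearly independent over $\mathbb F_2$.

(P3) For every $y\in\{b,2b,4b,\dots\}$, at most $6n(y/a)^\gamma$ slots $t\le n$ have $W_t\le y$.

*Proof.* For (P1), it suffices to take $|X|=x$. For a fixed $X$,

$$\Pr(|e_t\cap X|\ge r)\le(kx/N_1)^r\le(2ks)^r\le T^{-4}.$$

A union bound over $X$ and over $x$ slots gives failure probability at most $T^{2x}T^{-4x}\le T^{-2}$.

For (P2), fix $\ell\le z$ slots and draw their $k\ell$ keys one at a time. If their vectors sum to zero, at least half of the draws repeat an earlier key. Each draw does so with conditional probability at most $2k\ell/N_2$. A zero sum therefore has probability at most

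$$2^{k\ell}(2k\ell/N_2)^{k\ell/2}\le(80ks)^{k\ell/2}\le T^{-2r\ell}.$$

Summing over at most $T^\ell$ choices of slots and over $\ell\ge1$ gives at most $T^{-2}$.

For (P3), only the $O(\log T)$ values $y\le a$ need checking. By Chernoff's bound, the fraction of gates with $U_v\le y$ is at most $(1+1/k)(y/a)^{\gamma/k}$, except with probability $\exp(-N_1p^{1/k}/(3k^2))$. Given such heights, the events $W_t\le y$ are independent, each with probability at most $3(y/a)^\gamma$. A second Chernoff bound shows that their number exceeds $6n(y/a)^\gamma$ with probability at most $e^{-np}$. These errors sum to at most $T^{-2}$ for large $T_0$. □

Let $\mathcal G$ be the event that all three properties hold.

### C. Verification of the Margin Condition

In a live slot the gates contribute nothing to $\bar g$. The oracle then selects $\{1,2,4\}$ exactly when $\sum_{v\in f_t}\sigma_v>0$. This sum is nonzero because $k$ is odd.

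In any other slot $t\le n$, we have $K\bar g\le-cW_t+cb/2\le-cW_t/2$, and the oracle selects $\{1,2,3\}$. In both cases,

$$\Delta^t\ge\frac{c}{2kK}\max\{W_t,b\}.$$

Slots $t>n$ have $\Delta^t=c$.

Let $y<c$ and put $y'=2kKy/c$. If $y'<b$, no slot has $\Delta^t\le y$. Otherwise, round $y'$ up to a value in (P3). On $\mathcal G$, the number of slots with $\Delta^t\le y$ is then at most

$$6n(2y'/a)^\gamma\le6\tau T(4kKy/c)^\gamma\le T(y/c)^\gamma.$$

For $y\ge c$, this last bound is trivial. Thus every instance in $\mathcal G$ satisfies Definition 2.

### D. Live Slots Are Hard to Find

Call a slot $t\le n$ a *trial* if the learner selects a committee other than $\{1,2,3\}$. Let $Z$ be the number of live slots among the first $B$ trials, or among all trials if there are fewer.

**Lemma 2.** Fix sets $(e_t,f_t)_{t\le n}$ satisfying (P1) and (P2). Over the heights, the signs and the run of any algorithm, $\Pr(Z\ge z)\le1/(100k)$.

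*Proof.* Stop the interaction after the $B$-th trial or after slot $n$, whichever comes first. Consider three joint laws of $(U,\sigma)$ and the stopped transcript, all with the same prior on $(U,\sigma)$.

- $\mathbb P$ is the true law.
- $\mathbb P'$ uses $\mathsf{Neu}(0)$ at all gates and keys, but keeps the true $\chi_t$.
- $\mathbb P^0$ also replaces every $\chi_t$ by $0$.

Under each law, liveness is defined from the heights.

*Step 1: the tail under $\mathbb P^0$.* Here the transcript is independent of the heights. We may therefore condition on the set $\mathcal T$ of trials, where $|\mathcal T|\le B$. For any set $X$ of at most $x$ gates, (P1) gives

$$\mathbb E^0[Z\mid\mathcal T,\ X\text{ open}]=\sum_{t\in\mathcal T}p^{|e_t\setminus X|/k}\le Bp^{1-1/r}+x\le3sN_2.\tag{6}$$

The last step uses $Bp\le s^2N_2$ and $sp^{-1/r}\le sT^{1/r}\le1$.

Put $j=\lfloor x/k\rfloor$. For $1\le i\le j$, expand $Z^{i-1}$ as a sum over $(i-1)$-tuples of trials. Each term is the indicator that a set of at most $x$ gates is open. By (6), $\mathbb E^0Z^i\le3sN_2\,\mathbb E^0Z^{i-1}$. Markov's inequality for $Z^j$ now gives

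$$\mathbb P^0(Z\ge z)\le3^{-j}.$$

*Step 2: the same tail under $\mathbb P'$.* Condition on the heights. Under $\mathbb P'$, the transcript depends on $\sigma$ only through the values $\chi_t$ at earlier live trials. Given the transcript and those values, $\sigma$ is uniform among the sign vectors with those parities.

By (P2), at each of the first $z$ live trials the new $\chi_t$ is therefore a uniform sign. The law $\mathsf{Dec}$ is affine in $\chi$, so the decisive task has the conditional law that it would have with $\chi=0$. In every other slot, the observations already have the same conditional law under $\mathbb P'$ and $\mathbb P^0$.

The two transcripts thus have the same law up to the $z$-th live trial. It follows that

$$\mathbb P'(Z\ge z)=\mathbb P^0(Z\ge z)\le3^{-j}.$$

*Step 3: information in individual accuracies.* Given $(U,\sigma)$, the laws $\mathbb P$ and $\mathbb P'$ differ only in the outcomes of DNN 4 at gates and keys. At most $2kB$ of these are observed. Each has relative entropy

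$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+g)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4g^2\le4c^2a^2.$$

By the chain rule and (3),

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le8c^2kBa^2\le ks^2N_1.$$

For any event $F$, data processing gives $\mathbb P(F)\ln(1/\mathbb P'(F))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\ln2$. Since $j\ge sN_1/(2k)$ and $ks^2N_1\ge1$,

$$\mathbb P(Z\ge z)\le\frac{2ks^2N_1}{j}\le4k^2s\le\frac1{100k}.\qquad\square$$

### E. The Regret

Let $G^*$ and $G$ be the sums of the mean rewards of the oracle's and the learner's selections, each minus the mean reward of always selecting $\{1,2,3\}$. Measure both in units of $0.08$. The regret on an instance is then $0.08\,\mathbb E[G^*-G\mid\text{instance}]$.

By (4),

$$G^*=\sum_{t\text{ live}}\mathbf 1\Big\{\sum_{v\in f_t}\sigma_v>0\Big\}\Big(\chi_t-\frac1{2k}\Big).$$

Since $k$ is an odd square, $(k-1)/2$ is even. For $k$ independent uniform signs,

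$$\mathbb E\Big[\mathbf 1\Big\{\sum_v\sigma_v>0\Big\}\prod_v\sigma_v\Big]=2^{-k}\sum_{i=0}^{(k-1)/2}(-1)^i\binom ki=2^{-k}\binom{k-1}{(k-1)/2}\ge\frac1{2k}.$$

Liveness is independent of the signs, and the sum of the signs is positive with probability $1/2$. Hence $\mathbb EG^*\ge np/(4k)$. As $G^*\le T$, Lemma 1 gives

$$\mathbb E[G^*\mathbf 1_{\mathcal G}]\ge\frac{np}{4k}-1.$$

No committee beats $\{1,2,3\}$ on a neutral task. Together with (4) and the bound of $0.6$ for the other committees, this gives

$$G\le\#\{\text{live trials}\}-\frac{\#\{\text{trials}\}}{2k}.$$

On $\mathcal G$ there are at most $6np$ live slots. If there are more than $B$ trials, then $G\le0$ by (5). Otherwise $G\le Z\le6np$. By Lemma 2,

$$\mathbb E[G\mathbf 1_{\mathcal G}]\le z+\frac{0.06\,np}{k}.$$

Using (5) again, $\mathbb E[(G^*-G)\mathbf 1_{\mathcal G}]\ge np/(8k)$. Some instance in $\mathcal G$ therefore has

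$$R(T)\ge\frac{np}{100k}\ge\frac{\tau T^\rho}{200k}\ge c_1K^{-8-2\gamma}\,T^{\rho-8/r}.$$

Finally, $8/r\le16/\sqrt K$. Lemma 2 was proved for a fixed context sequence, so that sequence may be shown to the learner. □

## Appendix C: Proof of Theorem 3

*1) Algorithm.* Let $J=\lceil\log_2T/(D+\alpha\gamma)\rceil$, $\theta_j=2^{(j-J)D}$ and $\lambda=2\ln(KT)$. A *box of level $j$* is a product $v_1\times\dots\times v_K$ of dyadic cubes of side $2^{-j}$. A *plan* partitions $\Omega^K$ into boxes of level at most $J$ and labels each box with a feasible committee.

Before each slot, choose a plan. If the contexts fall in its box $v_1\times\dots\times v_K$ with label $\mathcal S$, select $\mathcal S$. Record the fused correctness of task $i$ under the pair $(\mathcal S,v_i)$.

A pair with $h$ records of average $\hat u$ has index $I=\min\{1,\hat u+\sqrt{\lambda/h}\}$, with $I=1$ if $h=0$. The chosen plan maximizes the $P^{\otimes K}$-expectation of $\sum_i(I(\mathcal S,v_i)-\theta_j)$, where $j$ is the level of the box.

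*2) Confidence.* Let $\bar u(\mathcal S,v)$ be the $P$-average of $u_{\mathcal S}$ on $v$. Given the past and the box, the $K$ records are independent with means $\bar u(\mathcal S,v_i)$. This is where independence of the contexts is used.

There are $O(T)$ pairs, each with at most $KT$ records. By the Azuma–Hoeffding inequality, except with probability $O(1/T)$, all indices always satisfy

$$0\le I-\bar u\le\min\{1,2\sqrt{\lambda/h}\}.$$

*3) A reference plan.* Starting from $\Omega^K$, split every box of level below $J$ on which the oracle is not constant. Label each final box with the oracle's choice at one of its points.

If the oracle is not constant on a box of level $j$, the gap is at most $2MLD^{\alpha/2}2^{-j\alpha}$ throughout that box. Such boxes have total probability $O(2^{-j\alpha\gamma})$. The reference plan therefore loses $O(K2^{-J\alpha\gamma})$ per slot against the oracle. Since $\alpha\gamma\le D$, its expected penalty is

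$$O\Big(K\sum_{j=0}^J\theta_j2^{-j\alpha\gamma}\Big)=O(KJ2^{-J\alpha\gamma}).$$

*4) Regret.* The chosen plan's penalized index is at least that of the reference plan. Hence

$$R(T)\le O(KTJ2^{-J\alpha\gamma}+K)+\mathbb E\sum_{t,i}\Big(\min\{1,2\sqrt{\lambda/h}\}-\theta_j\Big)^+,$$

where $h$ and $j$ belong to the pair used for task $i$, evaluated at the start of slot $t$.

A pair's $\ell$-th record is made with $h\ge\ell-K$, and its term vanishes once $h\ge4\lambda/\theta_j^2$. Each pair thus contributes at most $K+8\lambda/\theta_j$. Level $j$ has $O(2^{jD})$ pairs, so the total is $O((K+\lambda J)2^{JD})$. Substituting $J$ proves the upper bound.

*5) Lower bound.* Let $N=\lfloor T^{D/(D+\alpha\gamma)}\rfloor$. Place $N$ points in a cube of side $1/8$, at mutual distance at least $N^{-1/D}/8$. Give each point $v$ probability $1/T$ and the law $\mathsf{Dec}(c\sigma_vN^{-\alpha/D},\sigma_v,0)$, with independent uniform signs $\sigma_v$. Put the remaining probability on one point with law $\mathsf{Neu}(-c)$, at distance at least $1/8$ from that cube.

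Definition 1 holds as in Appendix B. The margin assumption holds because $N/T\le N^{-\alpha\gamma/D}$.

The oracle maximizes fused accuracy at every point, so no slot has negative expected regret. As in Proposition 1, the first visit to each of the $N$ points costs at least $0.04$ on average over the signs. The expected number of points visited is at least $(1-1/e)N$. Some choice of signs therefore gives regret $\Omega(N)$. □
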